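# A short convergence proof for the modulus-based nonmonotone line search method with positive step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Zhang and Peng for the modulus-based nonmonotone line search method is proved by one descent lemma and one induction. As in their analysis, the mapping is continuous and Lipschitz on a ball containing a level set and its modulus image, the generalized Jacobians of the reformulation are uniformly positive definite on that level set, and the step-sizes are positive. The proof gives R-linear convergence of the whole sequence, instead of convergence of a subsequence. Positivity of the step-sizes was asserted in the original paper, but it does not follow from the other hypotheses: we give an example in which the printed method takes negative steps and cycles. Under those hypotheses, positivity is automatic when the solution is unique, and a standard reset enforces it in general.

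*Keywords:* Nonlinear complementarity problem; Modulus-based decomposition; Nonmonotone line search; Barzilai–Borwein step-size; Linear convergence

## 1. Introduction

Given a continuous mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x\in\mathbb R^n$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0. \tag{1.1}$$

Its theory and applications are surveyed in [1].

One way to solve (1.1) is to remove the inequalities by the substitution $x=|u|+u$. For linear $f$, Murty [2] described the resulting fixed-point iteration, and Bai [3] combined it with matrix splittings. Zhang and Peng [4] treated nonlinear $f$ by moving along the negative residual of the resulting system $F(u)=0$. Their method, called MBNLS, uses the step-size of Barzilai and Borwein [5] and the simulated annealing rule of Dong, Li and Peng [6]. Their main result [4, Theorem 3.8] states that a subsequence of the iterates converges to a solution.

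Closely related methods have been studied for general systems of equations. Li and Fukushima [7] introduced a derivative-free line search with summable relaxation terms. La Cruz, Martínez and Raydan [8] used such terms with spectral residual steps, and La Cruz [9] treated monotone systems. Grapiglia and Sachs [10] derived complexity estimates for nonmonotone line searches from uniform lower bounds on the step. Grapiglia and Chorobura [11] obtained $O(|\log\varepsilon|)$ evaluation bounds for two derivative-free methods on smooth strongly monotone systems.

The only proof of [4, Theorem 3.8] known to us is the original one. It uses Lipschitz estimates for the merit function, limits of its difference quotients, an auxiliary result on sequences, compactness, and a contradiction argument excluding vanishing steps. We replace these by a single explicit descent estimate. The estimate is Zarantonello's classical computation for strongly monotone mappings [12], localized to the level set by a first-exit argument. From there we follow the usual route of complexity analysis, as in [10,11]. The only result quoted in the proof is Clarke's mean value theorem. We obtain R-linear convergence of the whole sequence, and we do not need the continuity of the generalized Jacobian assumed in [4].

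One qualification is necessary. The analysis in [4] treats all step-sizes as positive, on the ground that $F$ is strictly monotone on the level set. This does not follow from the hypotheses, and *the printed theorem is false if negative step-sizes are executed*. Under the hypotheses of [4], we prove convergence for every run with positive step-sizes, and for every run when a negative step-size is reset to the maximal one.

Section 2 recalls the method, and Section 3 contains the whole convergence proof. Section 4, on which that proof does not depend, examines the sign of the step-size. Section 5 concludes, and Appendix A presents the counterexample.

## 2. The modulus-based nonmonotone line search method

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the componentwise absolute value, $[u,v]$ for a line segment and $\partial F$ for Clarke's generalized Jacobian. Define

$$F(u):=f(|u|+u)+u-|u|,\qquad h(u):=\|F(u)\|^2. \tag{2.1}$$

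We need only the easy half of the correspondence between (1.1) and (2.1) given in [4].

**Proposition 2.1.** *If $F(u)=0$, then $x=|u|+u$ solves (1.1), and $u=\frac12(x-f(x))$.*

**Proof.** We have $f(x)=|u|-u$. The vectors $|u|\pm u$ are nonnegative and orthogonal, and their difference is $2u$. □

---

**Algorithm 1** The MBNLS method [4], with positive step-sizes.

**s0.** Choose $u_0\in\mathbb R^n$, $\varepsilon\ge0$, $\beta,\gamma\in(0,1)$, $T_0>0$, $c\in(0,10^{-2})$, an integer $\theta\ge2$, and $0<\alpha_0\le\alpha_{\max}\le10^2$. Set $k=0$.

**s1.** If $h(u_k)\le\varepsilon$, stop and return $|u_k|+u_k$.

**s2.** Compute

$$\Delta_k=h\big(u_k-\alpha_kF(u_k)\big)-(1-c\alpha_k)h(u_k). \tag{2.2}$$

**s3.** Draw $r_k\in[e^{-\theta},e^{-1/\theta}]$. If $e^{-\Delta_k/T_k}\ge r_k$, take $\lambda_k=1$. Otherwise, let $\lambda_k$ be the first $\lambda$ among $1,\beta,\beta^2,\dots$ satisfying

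$$h\big(u_k-\lambda\alpha_kF(u_k)\big)\le(1-c\lambda^2\alpha_k)h(u_k). \tag{2.3}$$

In both cases put $u_{k+1}=u_k-\lambda_k\alpha_kF(u_k)$.

**s4.** With $s_k=u_{k+1}-u_k$ and $y_k=F(u_{k+1})-F(u_k)$, put

$$\alpha_{k+1}=\begin{cases}\min\{\|s_k\|^2/s_k^Ty_k,\ \alpha_{\max}\},& s_k^Ty_k>0,\\ \alpha_{\max},&\text{otherwise.}\end{cases} \tag{2.4}$$

**s5.** Put $T_{k+1}=\gamma T_k$, increase $k$ by one and return to **s1**.

---

**Remark 2.2.**

(1) In [4], the first line of (2.4) is used for all $k$. We call this the *printed method*. The second line is the standard reset of Birgin, Martínez and Raydan [13]. Every run of the printed method with positive step-sizes is a run of Algorithm 1. These are the runs analyzed in [4], where $\alpha_k>0$ is used throughout; see Remark 2.2(2) and Theorem 3.6 there.

(2) We allow $\varepsilon=0$, since statements about limits refer to the iteration without a positive tolerance.

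## 3. Convergence analysis

Let $R:=h(u_0)+\theta T_0/(1-\gamma)$, and define

$$\Omega_0:=\{u\in\mathbb R^n\mid h(u)\le R\},\qquad \Omega_0':=\{|u|+u\mid u\in\Omega_0\}.$$

**Assumption 3.1.**

(a) The set $\Omega_0$ is bounded.

(b) The mapping $f$ is locally $\ell$-Lipschitz on an open ball $B_0\supset\Omega_0\cup\Omega_0'$.

(c) There is $\delta>0$ such that $v^TVv\ge\delta\|v\|^2$ for all $u\in\Omega_0$, $V\in\partial F(u)$ and $v\in\mathbb R^n$.

**Remark 3.2.** This is Assumption 3.1 of [4] without the continuity of $\partial F$. The formula printed there for (c) uses one letter for both $u$ and $v$, but the condition is named and applied as positive definiteness. The continuity of $f$, assumed in (1.1), is tacit in [4], where it is needed to pass to the limit at a cluster point.

**Proposition 3.3** (Mean value theorem, [14, Proposition 2.6.5]). *If $F$ is Lipschitz on an open convex set containing $u$ and $v$, then $F(v)-F(u)=V(v-u)$ for some $V$ in the convex hull of $\bigcup_{w\in[u,v]}\partial F(w)$.*

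Subdividing segments shows that $f$ is $\ell$-Lipschitz on the convex set $B_0$. The maps $u\mapsto|u|\pm u$ are $2$-Lipschitz. Hence, with $L:=2\ell+2$,

$$\|F(v)-F(u)\|\le L\|v-u\| \tag{3.1}$$

on the open set $\{u\mid |u|+u\in B_0\}$, which contains $\Omega_0$. The inequality in (c) is preserved by convex combinations of matrices, so Proposition 3.3 gives

$$(v-u)^T\big(F(v)-F(u)\big)\ge\delta\|v-u\|^2\qquad\text{whenever }[u,v]\subset\Omega_0. \tag{3.2}$$

**Lemma 3.4.** *Let Assumption 3.1 hold. If $h(u)<R$ and $0<t\le2\delta/L^2$, then*

$$h\big(u-tF(u)\big)\le(1-2\delta t+L^2t^2)\,h(u). \tag{3.3}$$

**Proof.** Write $v(t)=u-tF(u)$ and $y=F(v(t))-F(u)$. Suppose first that $[u,v(t)]\subset\Omega_0$. Then (3.2) gives $F(u)^Ty\le-\delta t\,h(u)$, and (3.1) gives $\|y\|^2\le L^2t^2h(u)$. Substituting these in $h(v(t))=h(u)+2F(u)^Ty+\|y\|^2$ proves (3.3).

If the segment left $\Omega_0$, there would be a smallest $t'\in(0,t)$ with $h(v(t'))=R$. Then $[u,v(t')]\subset\Omega_0$, so (3.3) holds at $t'$. Since $1-2\delta t'+L^2t'^2\le1$, this gives $R\le h(u)<R$, which is impossible. □

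To state the main result, put

$$\alpha_*=\min\Big\{\alpha_0,\frac1L\Big\},\qquad \bar\lambda=\frac{2\delta}{c+L^2\alpha_{\max}},\qquad \lambda_*=\min\{1,\beta\bar\lambda\},$$

and $\rho=\max\{1-c\lambda_*^2\alpha_*,\ \gamma\}\in(0,1)$.

**Theorem 3.5.** *Let $f$ be continuous and let Assumption 3.1 hold. For any choice of the numbers $r_k$, every line search in Algorithm 1 terminates, and the iterates satisfy $h(u_k)<R$ and*

$$h(u_k)\le\big(h(u_0)+k\theta T_0/\rho\big)\rho^k. \tag{3.4}$$

*If the sequence $\{u_k\}$ is infinite, it converges R-linearly to a zero $u^*$ of $F$, and $x_k=|u_k|+u_k$ converges R-linearly to a solution of (1.1). In particular, these conclusions hold for every run of the printed method with positive step-sizes.*

**Proof.** We show by induction that

$$h(u_k)+\frac{\theta T_k}{1-\gamma}\le R,\qquad \alpha_*\le\alpha_k\le\alpha_{\max}. \tag{3.5}$$

This is clear for $k=0$. Assume it for $k$, so that $h(u_k)<R$.

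If $0<\lambda\le\bar\lambda$, then $t=\lambda\alpha_k\le2\delta/L^2$ and

$$2\delta t-L^2t^2=\lambda\alpha_k(2\delta-L^2\lambda\alpha_k)\ge c\lambda^2\alpha_k .$$

By Lemma 3.4, every such $\lambda$ satisfies (2.3). Backtracking therefore ends with $\lambda_k\ge\lambda_*$. If instead the annealing test accepts $\lambda_k=1$, then $\Delta_k\le-T_k\ln r_k\le\theta T_k$. In both cases,

$$h(u_{k+1})\le(1-c\lambda_k^2\alpha_k)h(u_k)+\theta T_k\le\rho\,h(u_k)+\theta T_k. \tag{3.6}$$

Since $T_k+T_{k+1}/(1-\gamma)=T_k/(1-\gamma)$, the first part of (3.5) holds for $k+1$. Thus $u_k,u_{k+1}\in\Omega_0$, and (3.1) gives $s_k^Ty_k\le L\|s_k\|^2$. By (2.4), the second part holds as well, and the induction is complete.

Now divide (3.6) by $\rho^{k+1}$ and use $T_k\le T_0\rho^k$. We see that $h(u_k)/\rho^k$ increases by at most $\theta T_0/\rho$ per iteration, which is (3.4). Hence, for any $\mu\in(\sqrt\rho,1)$,

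$$\|u_{k+1}-u_k\|\le\alpha_{\max}\sqrt{h(u_k)}=O(\mu^k).$$

An infinite sequence $\{u_k\}$ therefore has a limit $u^*$, with $\|u_k-u^*\|=O(\mu^k)$. By (3.4) and continuity, $F(u^*)=0$. Then $x^*=|u^*|+u^*$ solves (1.1) by Proposition 2.1, and $\|x_k-x^*\|\le2\|u_k-u^*\|$. The last assertion follows from Remark 2.2(1). □

## 4. The sign of the step-size

Remark 3.1 of [4] asserts that $F$ is strictly monotone on $\Omega_0$. Whenever this is true, $s_k^Ty_k>0$ for all $k$, and Theorem 3.5 applies directly to the printed method. However, Assumption 3.1 yields (3.2) only along segments in $\Omega_0$, and this set need not even be connected.

A strictly monotone mapping has at most one zero. Conversely, uniqueness of the solution suffices for positivity, by a standard global inversion argument.

**Proposition 4.1.** *Let $f$ be continuous, let Assumption 3.1 hold, and suppose that (1.1) has only one solution. Then $s_k^Ty_k>0$ at every iteration of Algorithm 1. Hence Theorem 3.5 holds for all runs of the printed method.*

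**Proof.** Let $\Omega=\{u\mid h(u)<R\}$ and $D=\{p\mid\|p\|^2<R\}$. By (3.2), $F$ is injective on each ball in $\Omega$. By invariance of domain, $F:\Omega\to D$ is a local homeomorphism. It is proper because $\Omega_0$ is bounded.

A proper local homeomorphism between locally compact Hausdorff spaces is a covering map [15, §4]. As $D$ is connected, all fibres have the same cardinality. The fibre over $0$ is nonempty by Theorem 3.5, and it has at most one point by Proposition 2.1. So $F:\Omega\to D$ is a homeomorphism.

Take distinct $u,v\in\Omega$ and put $p=F(v)-F(u)\ne0$. The path $w(t)=F^{-1}(F(u)+tp)$, $0\le t\le1$, is a compact subset of the open set $\Omega$. For large $N$, all segments between consecutive points $w_i=w(i/N)$ thus lie in $\Omega$, and (3.2) gives

$$p^T(w_{i+1}-w_i)\ge N\delta\|w_{i+1}-w_i\|^2>0.$$

Summing over $i$ yields $p^T(v-u)>0$. It remains to take $u=u_k$ and $v=u_{k+1}$, which are distinct and lie in $\Omega$ by Theorem 3.5. □

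Without uniqueness, the restriction to positive step-sizes cannot be removed.

**Proposition 4.2.** *There are a globally Lipschitz mapping $f:\mathbb R^3\to\mathbb R^3$, a starting point and admissible parameters with the following properties. Problem (1.1) is solvable, Assumption 3.1 holds, and $\partial F=\{I\}$ near $\Omega_0$. Yet, for every choice of the $r_k$, the printed method cycles through four points at which $h=4$.*

The construction is given in Appendix A. It satisfies all the hypotheses of [4, Theorem 3.8], under either reading of condition (c). A different four-point cycle, for the Barzilai–Borwein method without line search, was found by Burdakov, Dai and Huang [16].

## 5. Conclusions

For continuous $f$ under Assumption 3.1, the convergence of the MBNLS method with positive step-sizes reduces to the estimate (3.3) and the recursion (3.6). These also give R-linear convergence of the whole sequence. The step-sizes of the printed method are positive when the solution is unique. With several solutions that method can cycle, and the reset in (2.4) restores convergence.

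## Appendix A. Proof of Proposition 4.2

**The mapping.** Take the following vectors in $\mathbb R^2$.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $w_j$ | $(200,100)$ | $(100,100)$ | $(300,100)$ | $(300,300)$ | $(100,300)$ |
| $b_j$ | $(1,0)$ | $(2,0)$ | $(0,2)$ | $(-2,0)$ | $(0,-2)$ |

The points $a_j=w_j-b_j$ are more than $100$ apart, and their coordinates are at least $98$. Let $\varphi(t)=\min\{1,\max\{0,2-t/25\}\}$ and

$$d(w)=\min_j\|w-a_j\|,\qquad g(w)=\sum_{j=0}^4\varphi(\|w-a_j\|)(w-a_j).$$

Then $g(w)=w-a_j$ whenever $\|w-a_j\|\le25$. For $u=(w,\tau)\in\mathbb R^2\times\mathbb R$, define

$$G(u)=\big(g(w),\ \min\{\tau-10,\ 15-d(w)\}\big),\qquad f(x)=G(x/2).$$

The mapping $f$ is globally Lipschitz, and $F(u)=G(u^+)+2\min\{u,0\}$, where $u^+=\max\{u,0\}$.

**The level set.** On the open ball of radius $6$ about $(a_j,10)$, the definitions give

$$F(u)=u-(a_j,10). \tag{A.1}$$

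Conversely, let $\|F(u)\|<6$. From $F_3(u)>-6$ we get $\tau^+>4$ and $d(w^+)<21$. Hence $u>0$ and $g(w)=w-a_j$ for the nearest $a_j$, so $d(w)=\|g(w)\|<6$. Now $15-d(w)>9$ and $F_3(u)<6$, so $F_3(u)=\tau-10$. Thus (A.1) holds, and $u$ lies in one of the five balls.

Choose $u_0=(w_0,10)$, $\theta=2$, $\gamma=\frac12$, $T_0=8$, $\alpha_0=\alpha_{\max}=100$, $\varepsilon<1$, and any admissible $c$ and $\beta$. Then $R=33<6^2$, so $\Omega_0$ consists of five closed balls, near which $\partial F=\{I\}$. Assumption 3.1 holds with $\delta=1$ and a sufficiently large $B_0$. The points $2(a_j,10)$ solve (1.1).

**The iterates.** By (A.1), $F(w_j,10)=(b_j,0)$. The first trial point is $(w_0-100b_0,10)=(w_1,10)$, and $\Delta_0=3+100c<4$. Therefore $e^{-\Delta_0/T_0}>e^{-1/2}\ge r_0$, and the point is accepted. Since $\|s_0\|^2=10^4$ and $s_0^Ty_0=-100$, the printed rule gives $\alpha_1=-100$.

Suppose that $u_k=(w_j,10)$ with $1\le j\le4$, and that $\alpha_k=-100$. Read the indices $1,\dots,4$ cyclically. The trial point is $(w_j+100b_j,10)=(w_{j+1},10)$. It is accepted because $\Delta_k=-400c<0$. Moreover,

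$$\|s_k\|^2=4\cdot10^4,\qquad s_k^Ty_k=100\,b_j^T(b_{j+1}-b_j)=-400,$$

so $\alpha_{k+1}=-100$ again. The iterates visit these four points forever, and $h(u_k)=4$ for all $k\ge1$. No subsequence converges to a zero of $F$. □
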